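# LEARNING THROUGH EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pęski's model of learning through theories, a decision maker chooses the objects whose properties she predicts, but she lists them in advance. This paper asks what a theory is worth if she can choose each object after seeing the earlier outcomes. I compute the best guaranteed frequency of correct predictions for every theory in a class of languages that includes all of Pęski's locally generated examples. Finitely many patterns of the theory always achieve this frequency, and this property characterizes the class. In the languages of recommendations and chemical research, *every falsifiable theory* yields almost perfect predictions. Two rounds of observations suffice if the design can be randomized. For deterministic designs, I find the exact number of rounds required by every theory about graphs.

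## 1. INTRODUCTION

A theory tells a scientist what to expect, and it also tells her where to look. Consider a chemist who knows only that no three substances react pairwise. She tests pairs of substances and predicts each result.

- Suppose that she lists her tests in advance. The substances can be divided into two groups so that at least half of the listed pairs cross the division. Her theory permits arbitrary results on the crossing pairs. In the worst case, a quarter of her predictions are wrong.
- Suppose that she chooses her tests as she goes. She tests one substance against new ones and predicts no reaction. If $m^2$ tests produce fewer than $m$ reactions, she has predicted well. Otherwise, she stops at the $m$th reaction and tests the $m$ reacting substances against each other. She is right about all $\binom m2$ of these pairs.

Pęski's *Learning through Theories* studies the first chemist. It calls a theory *sufficient for deduction* if some list makes almost all predictions correct, and it distinguishes this requirement from falsifiability, which asks only that the theory exclude something. I ask how much of the distinction remains for the second chemist.

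**1.1. Language.** A language is a group of permutations of the objects. A theory is a set of forbidden finite patterns. Pęski shows that, in *tight* languages, every theory sufficient for deduction implies a finite theory with the same property.

For an experimenter, a different feature of the language matters. Two objects are *twins* if naming one determines the other up to finitely many possibilities. The ordered pairs $(a,b)$ and $(b,a)$ are twins. Distinct unordered pairs never are.

**1.2. Learning.** The *value* of a theory is the highest long-run frequency of correct predictions that an experimenter can guarantee. Payoffs and the worst-case criterion are as in Pęski's paper. The only change is that the next object may depend on past outcomes.

**1.3. Results.** Suppose that each object has finitely many twins. Theorem 1 gives an exact formula for the value. It says that Nature can do no better than to restrict each class of twins separately and leave the classes independent of one another. The experimenter can exploit any restriction that links different classes.

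Theorem 2 identifies the theories of value one. With binary outcomes, they are the theories that imply a pattern in which no two objects are twins. Thus, in a language without distinct twins, falsifiability is enough.

Theorem 3 shows that every theory, informative or not, has a finite subset with exactly the same value. This fails whenever objects have infinitely many twins. Tightness plays no role.

Theorems 4 and 5 count how often the experimenter must revise her plan. If a theory has value one, a randomized pilot study followed by a main study is enough. Without randomization, there is an infinite hierarchy. A theory about graphs can be used in $r$ rounds if and only if it excludes three graphs of specified types. For instance, "no $r+1$ substances react pairwise" requires exactly $r$ rounds.

**1.4. Related literature.** The framework is Pęski's. Learners who choose their next instance appear in *self-directed learning* (Goldman and Sloan 1994), whose mistake bound is characterized by Devulapalli and Hanneke (2024). That learner must label all of a given set, so her worst-case number of mistakes is at least the VC dimension. Here, as in Pęski's definition, the learner also chooses the set. This is why theories of positive entropy can have value one.

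Balduzzi (2014) derives learnability from falsifiability, but his falsifiability is an asymptotic bound on capacity, which is much stronger than the exclusion of one pattern. Banerjee, Chassang, Montero, and Snowberg (2020) study why an ambiguity-averse experimenter randomizes.

The main technical step, Proposition 1, is a sequential relative of the hypergraph container theorems (Balogh, Morris, and Samotij 2015; Saxton and Thomason 2016). Its proof borrows the device of describing a function by a small random sample from the latter paper and from Conlon and Gowers (2016). Partitions into cliques and independent sets govern the entropy of graph theories (Prömel and Steger 1992; Alekseev 1993; Bollobás and Thomason 1997). The one-round characterization in Theorem 5 follows from that work and Pęski's entropy test. To my knowledge, the remaining results are new.

## 2. LANGUAGE

**2.1. Definitions.** Let $X$ be an infinite set of *instances* and let $Y\supseteq\{0,1\}$ be a finite set of *outcomes*. A *model* is a map $\theta:X\to Y$. A *language* is a group $G$ of permutations of $X$.

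A *pattern* is a pair $(S,\tau)$, where the *support* $S\subseteq X$ is finite and $\tau\in Y^S$. Model $\theta$ *omits* it if $(\theta\circ g)|_S\ne\tau$ for all $g\in G$. A *theory* $T$ is a set of patterns. Let $\mathcal M(T)$ be the set of models that omit all of them, and let $\mathcal M(A;T)$ be the set of their restrictions to $A$. The set $\mathcal M(T)$ is $G$-invariant and compact in the product topology. I always assume that it is nonempty. Theory $T$ *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$. It is *falsifiable* if $\mathcal M(T)\ne Y^X$.

Write $G_U=\{g:gU=U\}$ and $G_x=\{g:gx=x\}$. A finite set $U$ is *local* if any two tuples from $U$ that lie in one orbit of $G$ also lie in one orbit of $G_U$. I maintain Pęski's assumption that **the language is transitive and locally generated**. The only consequence of local generation that I use is that every finite set is contained in a local set. Notice that $G_U$ is transitive on a local set $U$.

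**2.2. Twins.**

**Definition 1.** Instance $x'$ is a *twin* of $x$ if the orbit $G_xx'$ is finite.

In model-theoretic terms, $x'$ is algebraic over $x$.

**Lemma 1.** *Being twins is a $G$-invariant equivalence relation.*

*Proof.* Invariance and reflexivity are clear. If $G_xx'$ and $G_{x'}x''$ are finite, then $G_xx''$ is covered by finitely many images of $G_{x'}x''$. This gives transitivity.

For symmetry, take a local $U\ni x,x'$ and consider the directed graph on $U$ whose arcs are the pairs in the $G$-orbit of $(x,x')$. It is vertex-transitive, so its in-degree equals its out-degree:
$$|G_xx'\cap U|=|G_{x'}x\cap U|.$$
Since $U$ may contain any given finite set, one orbit is finite exactly when the other is. □

The equivalence classes are called *blocks*. They have a common size $b$, possibly infinite.

**2.3. Examples.**

*Recommendations and chemical research.* In language *Product*$_d$, the set $X$ is a product of $d$ infinite sets, which are permuted separately. In *Graph*$_d$, it consists of the $d$-element subsets of a countable set, and $G$ consists of all permutations of that set. In both cases, $b=1$.

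*Choices.* In *Ordered Graph*$_d$, the instances are ordered $d$-tuples of distinct products. The twins of a tuple are its reorderings, and $b=d!$.

*Relational languages.* If $G$ generates a language with finitely many relations in Pęski's sense, it has finitely many orbits on pairs. Hence $b<\infty$.

*A language that is not tight.* Let $X$ be the family of finite subsets of $\mathbb N$. Let $G$ be generated by permutations of $\mathbb N$ and symmetric differences with finite sets. Then $b=1$. The cube $Q_n=2^{\{1,\dots,n\}}$ is local. Indeed, a map between two tuples in $Q_n$ matches their nonconstant coordinates, and the constant coordinates can be matched and flipped as needed.

Pęski calls $S$ *generic* if, for every $\varepsilon>0$, there is a local set in which every subset of density at least $\varepsilon$ contains an image of $S$. Tightness requires every finite set to have a generic subset of a fixed positive proportion. If $S\subseteq Q_n$ is generic, then $|x|$ is constant modulo $n+1$ on some image $gS$. On $gQ_n$, cardinality takes $n+1$ consecutive values with binomial frequencies. Hence $|S|\le\binom n{\lfloor n/2\rfloor}=o(2^n)$, and the language is not tight.

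## 3. LEARNING

**3.1. Model.** An *experiment* is a finite decision tree. At each nonterminal node, the decision maker names an instance that she has not yet examined and a prediction $q\in\Delta Y$. She observes the outcome $y$, earns $q(y)$, and moves to the successor indexed by $y$. At least one instance is examined. Let $\ell(e,\theta)$ be the number of instances examined by experiment $e$ in model $\theta$, and let $s(e,\theta)$ be the total payoff.

**Definition 2.** The *value* of $T$ is
$$v(T)=\sup_e\ \min_{\theta\in\mathcal M(T)}\frac{s(e,\theta)}{\ell(e,\theta)}.$$
The inner minimum is the *guarantee* of $e$. Theory $T$ is *sufficient for experimentation* if $v(T)=1$.

**Lemma 2.** *Let $U_t$ be the average payoff in the first $t$ periods of an infinite adaptive strategy. The maximum of $\liminf_t\inf_{\theta\in\mathcal M(T)}U_t$ over such strategies is $v(T)$.*

*Proof.* The first $t$ periods of a strategy form an experiment, so no strategy does better.

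For the converse, choose experiments $e_j$ with guarantee at least $v(T)-1/j$ and length at most $\ell_j$. Their images under $G$ have the same guarantees. Any finite set can be moved off any other: in a large local set $U$ containing both, a random permutation induced by $G_U$ sends a given point to another given point with probability $1/|U|$.

For $j=1,2,\dots$, run $(j+1)\ell_{j+1}$ copies of $e_j$, all on disjoint sets. During stage $j\ge2$, the unfinished experiment occupies at most a fraction $1/j$ of the elapsed time. Each stage has bounded length. Thus the lower limit is at least $v(T)$, uniformly in $\theta$. □

An experiment has $r$ *rounds* if its instances come in at most $r$ batches, each an ordered list determined by the outcomes of earlier batches. Predictions may still use all past outcomes. Theory $T$ is *sufficient in $r$ rounds* if such experiments have guarantees arbitrarily close to one. By the proof of Lemma 2, sufficiency in one round is exactly sufficiency for deduction.

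**3.2. Nature's responses.** Given $\lambda\in[0,1]$, call $s-\lambda\ell$ the *surplus*. A *history* $h$ is a sequence of distinct instances together with their outcomes.

**Lemma 3.** *Let $A$ be finite and let $\varnothing\ne\mathcal N\subseteq Y^A$. Suppose that no experiment inside $A$ has positive surplus on all of $\mathcal N$. Then there are a function $W\ge0$ on the histories consistent with $\mathcal N$, with $W(\varnothing)=0$, and a random response rule $\pi(y\mid h,x)$ that preserves consistency, such that*
$$\sum_y\pi(y\mid h,x)\,[\,q(y)-\lambda+W(h,x,y)\,]\le W(h)\quad\text{for all }h,x,q.\tag{3.1}$$

*Proof.* Let $W(h)$ be the largest further surplus that can be guaranteed after $h$, where stopping at once is allowed. Then $W\ge0$, $W(\varnothing)=0$, and
$$W(h)\ge\max_q\min_y\,[\,q(y)-\lambda+W(h,x,y)\,]$$
for each new $x$. Here $y$ ranges over the consistent outcomes. The minimax theorem gives $\pi$. □

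Under $\pi$, the surplus plus $W$ is a supermartingale. Consequently, no procedure inside $A$, even a randomized one, has positive expected surplus against $\pi$.

## 4. MAIN RESULTS

Assume that $b<\infty$ until Section 4.4.

**4.1. Lists.** A *list* on block $B$ is a nonempty set $\Sigma\subseteq Y^B$. Define
$$w(\Sigma)=\max_{e\text{ inside }B}\ \min_{\sigma\in\Sigma}\frac{s(e,\sigma)}{\ell(e,\sigma)}.$$
This is the value of a game with at most $b$ moves. It does not change when the instances of the block are relabeled, so it takes finitely many values. If $b=1$, then $w(\Sigma)=1/|\Sigma|$. In general, $w(\Sigma)=1$ if and only if some coordinate is constant on $\Sigma$, because the first prediction must be certainly correct.

Given $\mu$, call a list *hard* if $w(\Sigma)<\mu$. A union $S$ of distinct blocks $B_1,\dots,B_k$, $k\ge2$, is a $\mu$*-witness* for $T$ if no product of hard lists on these blocks is contained in $\mathcal M(S;T)$.

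A witness prevents $k$ blocks from being hard independently of each other. The next result shows that they cannot all be hard one after another, even when Nature adapts to the past. The symbol $*$ means that nothing is recorded.

**Proposition 1.** *Suppose that $T$ has a $\mu$-witness with $k$ blocks, and let $\alpha>0$. There is a finite union of blocks $U=C_1\cup\dots\cup C_N$ with the following property. Let $z_t\in Y^{C_t}\cup\{*\}$ be random variables adapted to a filtration $(\mathcal F_t)$. Suppose that, almost surely, some model of $T$ agrees with every $z_t\ne*$. Put*
$$L_t=\{\sigma\in Y^{C_t}:P(z_t=\sigma\mid\mathcal F_{t-1})\ge\alpha\}.$$
*Then*
$$E\,\big|\{t:L_t\text{ is not a hard list}\}\big|\ge\frac N{2k}.$$

The proof is in Appendix A. The fraction $1/(2k)$ does not depend on $\alpha$. This allows the experimenter to pay for a small sample and profit from a large set.

**4.2. The value of a theory.** A *box* is a product $\prod_B\Sigma_B\subseteq Y^X$ of lists, one for each block. Every single model is a box.

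**Theorem 1.** *For every theory $T$,*
$$v(T)=\min_{\prod_B\Sigma_B\,\subseteq\,\mathcal M(T)}\ \max_B\ w(\Sigma_B).\tag{4.1}$$

*Proof.* Denote the right-hand side by $\mu$.

*Upper bound.* Take a minimizing box. Apply Lemma 3 to each $\Sigma_B$ with $\lambda=\mu$, and let Nature respond in each block according to the history of that block. By (3.1), the surplus plus $\sum_BW_B$ is a supermartingale that starts at zero. Thus every experiment has a path with nonpositive surplus that is consistent with the box. Hence $v(T)\le\mu$.

*A witness exists.* Suppose not. The assignments of a hard list to each block form a compact space. For each finite union of blocks $S$, consider the assignments whose product over $S$ lies in $\mathcal M(S;T)$. These sets are closed and nonempty, and they shrink as $S$ grows. Some assignment belongs to all of them. Since $\mathcal M(T)$ is closed, it contains the corresponding box. This contradicts the definition of $\mu$. Fix a $\mu$-witness with $k$ blocks.

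*Lower bound.* Take $0<\lambda<\mu$, and set
$$\gamma=\frac{\mu-\lambda}2,\qquad\eta=\frac{\gamma}{(b+1)\,b!\,|Y|^b},\qquad p=\frac\gamma{5kb}.\tag{4.2}$$
Let $U$ be given by Proposition 1 for $\alpha=p\eta$. Suppose that no experiment inside $U$ has positive surplus on all of $\mathcal M(U;T)$. Let $\pi$ be the rule from Lemma 3. I construct a randomized procedure with positive expected surplus against $\pi$.

Visit $C_1,\dots,C_N$ in order. On reaching $C_t$, compute the probability $\rho_t(\sigma)$ that $\pi$ would answer $\sigma$ if the whole block were now examined in a uniformly random order. Let
$$\Sigma_t=\{\sigma:\rho_t(\sigma)\ge\eta\}.$$
This set is nonempty because $\eta\le|Y|^{-b}$.

- If $\Sigma_t$ is not hard, run an experiment that attains $w(\Sigma_t)$, and put $z_t=*$.
- If $\Sigma_t$ is hard, then with probability $p$ examine the whole block in a uniformly random order, with arbitrary predictions, and let $z_t$ be the result. Otherwise, skip the block and put $z_t=*$.

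Consider the first case. Imagine that the experiment is completed by examining the rest of the block in a fixed order. Each possible result $\sigma$ determines the order in which it is revealed. That order has probability $1/b!$ in the definition of $\rho_t$, so the probability of $\sigma$ is at most $b!\rho_t(\sigma)$. Therefore the result lies outside $\Sigma_t$ with probability $\xi\le b!|Y|^b\eta$. The surplus is at least $2\gamma$ on $\Sigma_t$ and at least $-b$ elsewhere. Its conditional expectation is at least
$$2\gamma-(b+1)\xi\ge\gamma.\tag{4.3}$$
In the second case, the conditional expected surplus is at least $-pb$.

Let $\mathcal F_t$ describe the procedure through block $t$. Then $L_t$ is empty in the first case and equals the hard list $\Sigma_t$ in the second. By Proposition 1, the first case occurs at least $N/(2k)$ times in expectation. The total expected surplus is at least
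$$\frac{\gamma N}{2k}-pbN>0,$$
contrary to Lemma 3. Thus $v(T)\ge\lambda$ for every $\lambda<\mu$. □

**Corollary 1.** *If $b=1$, then $v(T)=1/m$, where $m$ is the largest number for which there are $m$-element sets $Z_x\subseteq Y$ with $\prod_xZ_x\subseteq\mathcal M(T)$. In particular, if $Y=\{0,1\}$, every falsifiable theory is sufficient for experimentation.*

For an illustration with twins, take *Ordered Graph*$_2$ and $Y=\{0,1\}$. A list without a constant coordinate has two, three, or four elements. The corresponding values of $w$ are $3/4$, $2/3$, and $1/2$. With three elements, for example, one result of the first observation determines the second. If that result is predicted with probability $q$, the optimum solves $(1+q)/2=1-q$. Hence every theory of binary choice has value $1/2$, $2/3$, $3/4$, or $1$. The theory "$\theta(a,b)\ne\theta(b,a)$" has value $3/4$, and the theory "$\theta(a,b)$ and $\theta(b,a)$ are not both $1$" has value $2/3$.

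**4.3. Sufficiency for experimentation.** A set is *twin-free* if it meets each block at most once. Theory $T$ *shatters* a finite set $A$ if there are two-element sets $Z_x\subseteq Y$ with $\prod_{x\in A}Z_x\subseteq\mathcal M(A;T)$.

**Theorem 2.** *Theory $T$ is sufficient for experimentation if and only if it fails to shatter some finite twin-free set. When $Y=\{0,1\}$, this holds if and only if $T$ implies a pattern with twin-free support.*

*Proof.* If $v(T)<1$, Theorem 1 gives a box in $\mathcal M(T)$ with no constant coordinate. Therefore $T$ shatters every finite twin-free set.

Conversely, suppose that $T$ shatters every such set and that $v(T)=1$. Replacing each prediction by a most likely outcome at most doubles the loss $\ell-s$. By Lemma 2, for every $\varepsilon\in(0,1)$ there is an experiment of some constant length $t$ that makes pure predictions and at most $\varepsilon t$ mistakes in every model of $T$. A path is determined by the dates and outcomes of its mistakes. Hence the number of paths consistent with $T$ is at most
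$$\sum_{m\le\varepsilon t}\binom tm|Y|^m\le\big(\varepsilon^{-\varepsilon}(1+\varepsilon|Y|)\big)^t.$$

Choose one instance uniformly and independently from each block that the experiment may visit. The resulting set $R$ is shattered. Draw its outcomes uniformly from a shattering product, and extend them to a model of $T$. A given path, with set of instances $Q$, is followed with probability at most
$$E\,2^{-|R\cap Q|}=\prod_B\Big(1-\frac{|Q\cap B|}{2b}\Big)\le\exp\Big(-\frac t{2b}\Big).$$
For small $\varepsilon$, these probabilities sum to less than one, a contradiction.

Finally, $\tau\notin\mathcal M(A;T)$ if and only if $T$ implies the pattern $(A,\tau)$. This gives the binary case. □

Twin-free supports thus take the place of Pęski's generic supports. For example, his Lemma 5 shows that the constant pattern on $\{(a,b),(b,c),(a,c)\}$ is not sufficient for deduction. By Theorem 2, it is sufficient for experimentation.

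**4.4. Brevity.** Here I allow infinite blocks. Let $T^*$ consist of all patterns that assign nonzero outcomes to a pair of distinct twins. It says that each block has at most one nonzero outcome.

**Lemma 4.** *Every finite $T_0\subseteq T^*$ has value less than one.*

*Proof.* Join two instances if they form an image of a support in $T_0$. By Lemma 1 and transitivity, this graph is regular of finite degree $\Delta$. Call an examined instance *free* if none of its neighbors has yet received outcome $1$. At a free instance, Nature picks whichever of $0$ and $1$ is predicted with lower probability. Elsewhere, she picks $0$.

These answers, extended by zeros, satisfy $T_0$. Every instance that is not free is a neighbor of an earlier free one. Hence at least a fraction $1/(\Delta+1)$ of the instances are free, and each of them costs at least $1/2$. □

In particular, with binary outcomes, falsifiability is equivalent to sufficiency for experimentation *if and only if* $b=1$.

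**Theorem 3.** *The following are equivalent:*

1. *Blocks are finite.*
2. *Every theory has a finite subset with the same value.*
3. *Every theory sufficient for experimentation implies a finite theory sufficient for experimentation.*

*Proof.* By compactness, any finite assignment excluded by a theory is excluded by a finite subset of it.

Assume (1), and let $S$ be a $v(T)$-witness for $T$, as in the proof of Theorem 1. There is a finite $T_0\subseteq T$ with $\mathcal M(S;T_0)=\mathcal M(S;T)$. Then $S$ is also a $v(T)$-witness for $T_0$, and (4.1) gives $v(T_0)\ge v(T)$. The reverse inequality is immediate. This proves (2), which implies (3).

Suppose that blocks are infinite. Predicting $0$ along one block leads to at most one mistake under $T^*$, so $v(T^*)=1$. Any finite theory implied by $T^*$ is implied by a finite subset of $T^*$. By Lemma 4, its value is less than one. Thus (3) fails. □

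## 5. ROUNDS OF EXPERIMENTS

**5.1. Random designs.** Suppose that the decision maker draws her experiment from a lottery, independently of the model. The lottery *guarantees* $\lambda$ if $E[s-\lambda\ell]\ge0$ for every $\theta\in\mathcal M(T)$.

**Theorem 4.** *Let $b<\infty$ and $0<\lambda<v(T)$. Some lottery over experiments with $b+1$ rounds guarantees $\lambda$. If $v(T)=1$, two rounds suffice.*

*Proof.* Let $\mu=v(T)$, and take the constants (4.2) and the set $U$ from the proof of Theorem 1. Fix an optimal experiment for each list. For a list with a constant coordinate, let it examine that coordinate only.

Take any prior on $\mathcal M(U;T)$. In the first round, examine each block in full with probability $p$, independently, and predict $0$. Let $z_t$ be the result on $C_t$, or $*$ if that block was not selected. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$. The sets in Proposition 1 are then
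$$L_t=\{\sigma:P(\theta|_{C_t}=\sigma\mid\mathcal F_{t-1})\ge\eta\},$$
and they are nonempty.

In every unselected block for which $L_t$ is not hard, run the optimal experiment for $L_t$. These experiments can run in parallel. They take at most $b$ rounds, and only one if $\mu=1$. The selection of $C_t$ is independent of $\theta$ and $\mathcal F_{t-1}$, and $\theta|_{C_t}\notin L_t$ with conditional probability at most $|Y|^b\eta$. By the calculation in (4.3) and Proposition 1, the expected surplus is at least
$$(1-p)\frac{\gamma N}{2k}-pbN>0.$$

Only finitely many deterministic procedures arise as the prior varies. By the minimax theorem, one lottery over them has positive expected surplus in every model. The procedure that examines nothing contributes zero and can be removed. □

One round is not enough in general. Against the chemist of the introduction, Nature can divide the substances at random and toss a fair coin for each crossing pair. Every one-round lottery then loses at least $1/4$ per test in expectation.

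**5.2. Deterministic designs.** Consider *Graph*$_2$ with $Y=\{0,1\}$, so that models are graphs. An $(a,c)$*-graph* is a graph whose vertices can be divided into $a$ independent sets and $c$ cliques, some possibly empty. Theory $T$ *allows* $(a,c)$ if every finite $(a,c)$-graph is an induced subgraph of some model of $T$.

**Theorem 5.** *Theory $T$ is sufficient in $r$ rounds if and only if, for some $a,c\ge1$ with $a+c=r+1$, it allows none of*
$$(r+1,0),\qquad(0,r+1),\qquad(a,c).$$
*Otherwise, no experiment with $r$ rounds guarantees more than $1-1/(4r)$.*

*Proof.* Sufficiency of the condition is proved in Appendix B. Suppose that it fails. Then $T$ allows $(r+1,0)$, or it allows $(0,r+1)$, or it allows every $(a,c)$ with $a,c\ge1$ and $a+c=r+1$.

Nature maintains a partition of the finitely many vertices that the experiment may use, starting with one class. When batch $j$ is announced, there are $j$ classes. She takes a class that contains the most pairs of the batch and splits it so that at least half of those pairs are cut. At least a fraction $1/(2r)$ of the batch now joins different classes.

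The two classes created in the first round receive colors $(0,0)$, $(1,1)$, or $(0,1)$, according to the three cases above. Later classes inherit their colors. On a pair inside a class, Nature answers with the color of the class. On any other pair, she gives the outcome predicted with lower probability.

The answers extend to a graph of an allowed type. By invariance, they agree with a model of $T$. The average loss is at least $1/(4r)$. □

Three consequences follow.

*Brevity.* Every theory sufficient in $r$ rounds implies a theory of at most three patterns that is sufficient in $r$ rounds.

*Chromatic number.* Forbidding a subgraph, not necessarily induced, of chromatic number $\chi\ge2$ requires exactly $\chi-1$ rounds. Indeed, this theory allows $(a,c)$ precisely when $c=0$ and $a<\chi$.

*Entropy.* Pęski's entropy decides whether one round is enough, but it does not determine the number of rounds. The theories of $(3,0)$-graphs and of $(2,1)$-graphs both admit $2^{(2/3+o(1))\binom n2}$ graphs on $n$ vertices. The first requires three rounds. The second requires two, since it excludes a large complete tripartite graph and the disjoint union of two large cliques.

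## 6. COMMENTS AND CONCLUSION

Adaptive choice removes the trade-off between brevity and predictive value exactly when blocks are finite. The predictions concern instances that the decision maker selects, as they do in Pęski's definition. The results do not say that she can predict an instance assigned by somebody else.

Local generation cannot simply be dropped. Let $X$ be the vertex set of the connected graph in which every cycle is a triangle, every edge lies in one triangle, and every vertex lies in countably infinitely many triangles. Its automorphism group is transitive, and no distinct vertices are twins. Consider the theory that no triangle has three outcomes equal to $1$. Nature can pick the less expected outcome unless the instance completes such a triangle. Since $m$ vertices span at most $3m/2$ edges, she is free on at least $2/5$ of the instances. This falsifiable theory has value at most $4/5$.

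I leave two questions open. The first is the optimal rate of convergence to $v(T)$. The second is the analogue of Theorem 5 for *Graph*$_d$ with $d\ge3$.

## REFERENCES

Alekseev, V. E. (1993): "On the Entropy Values of Hereditary Classes of Graphs," *Discrete Mathematics and Applications*, 3, 191–199.

Balduzzi, D. (2014): "Falsifiable Implies Learnable," arXiv:1408.6618.

Balogh, J., R. Morris, and W. Samotij (2015): "Independent Sets in Hypergraphs," *Journal of the American Mathematical Society*, 28, 669–709.

Banerjee, A., S. Chassang, S. Montero, and E. Snowberg (2020): "A Theory of Experimenters: Robustness, Randomization, and Balance," *American Economic Review*, 110, 1206–1230.

Bollobás, B., and A. Thomason (1997): "Hereditary and Monotone Properties of Graphs," in *The Mathematics of Paul Erdős II*. Springer.

Cesa-Bianchi, N., and G. Lugosi (2006): *Prediction, Learning, and Games*. Cambridge University Press.

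Conlon, D., and J. Fox (2012): "Bounds for Graph Regularity and Removal Lemmas," *Geometric and Functional Analysis*, 22, 1191–1256.

Conlon, D., and W. T. Gowers (2016): "Combinatorial Theorems in Sparse Random Sets," *Annals of Mathematics*, 184, 367–454.

Devulapalli, P., and S. Hanneke (2024): "The Dimension of Self-Directed Learning," *Algorithmic Learning Theory*; arXiv:2402.13400.

Frieze, A., and R. Kannan (1999): "Quick Approximation to Matrices and Applications," *Combinatorica*, 19, 175–220.

Goldman, S. A., and R. H. Sloan (1994): "The Power of Self-Directed Learning," *Machine Learning*, 14, 271–294.

Green, B., and T. Tao (2008): "The Primes Contain Arbitrarily Long Arithmetic Progressions," *Annals of Mathematics*, 167, 481–547.

Pęski, M. (n.d.): "Learning through Theories," working paper, University of Chicago.

Prömel, H. J., and A. Steger (1992): "Excluding Induced Subgraphs III: A General Asymptotic," *Random Structures and Algorithms*, 3, 19–31.

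Saxton, D., and A. Thomason (2016): "Simple Containers for Simple Hypergraphs," *Combinatorics, Probability and Computing*, 25, 448–459.

Szemerédi, E. (1978): "Regular Partitions of Graphs," in *Problèmes combinatoires et théorie des graphes*. CNRS.

## APPENDIX A. PROOF OF PROPOSITION 1

**A.1. A large local set.** Let $S=B_1\cup\dots\cup B_k$ be the witness, and pick $x_i\in B_i$. For $i\ne j$, the orbit $G_{x_i}x_j$ is infinite. Given a large integer $D$, choose a local $U\supseteq S$ that contains at least $b!D$ points of each such orbit.

Let $\Gamma$ be the finite group of permutations of $U$ induced by $G_U$. It is transitive and $B_1\subseteq U$. Hence $U$ is a union of blocks $C_1,\dots,C_N$, and $N\ge D$.

Draw $g$ uniformly from $\Gamma$, independently of everything else. The restriction $\omega_i=g|_{B_i}$ is uniform on a set $\Omega_i$ of bijections from $B_i$ onto blocks of $U$. Every block is the image of the same number of these maps, and that number is at most $b!$.

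By locality, conditionally on $gx_i$, the point $gx_j$ is uniform on at least $b!D$ points. Conditionally on $gx_i$, the map $\omega_i$ is uniform on at most $b!$ possibilities. Therefore
$$P(\omega_j=\omega'\mid\omega_i=\omega)\le1/D\qquad(i\ne j).\tag{A.1}$$

For functions $f_i:\Omega_i\to[-1,1]$, define
$$\Lambda(f_1,\dots,f_k)=E_g\prod_if_i(\omega_i).$$
Let $\|f\|_i$ be the largest value of $|\Lambda|$ when $f$ occupies position $i$ and the other functions are arbitrary.

**A.2. Martingale differences are negligible.**

**Lemma 5.** *Let $f:\Omega_i\to[-1,1]$ be random. Suppose that, whenever $\omega$ has image $C_t$, the variable $f(\omega)$ is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_{t-1}$. Then $E\|f\|_i\le\delta(D)$, where the function $\delta$ depends only on $k$ and $b$, and $\delta(D)\to0$ as $D\to\infty$.*

*Proof.* Take $i=1$. By multilinearity, it is enough to consider $f_2,\dots,f_k$ with values $\pm1$. Then $\Lambda=E_\omega[f(\omega)\varphi(\omega)]$, where $\omega$ is uniform on $\Omega_1$ and
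$$\varphi(\omega)=E_g\Big[\prod_{j\ge2}f_j(\omega_j)\,\Big|\,\omega_1=\omega\Big].$$
I first show that a small family approximates all such $\varphi$.

Let $\nu=D^{-1/(2k)}$ and $M=\sum_{j\ge2}|\Omega_j|\le k\,b!\,N$. Retain each element of the disjoint union of $\Omega_2,\dots,\Omega_k$ independently with probability $\nu$. Replace $f_j$ by $f_j/\nu$ on the retained elements and by $0$ elsewhere. Let $\varphi'$ be the resulting function.

The mean of $\varphi'(\omega)$ is $\varphi(\omega)$. To bound its variance, draw two tuples $(\omega_2,\dots,\omega_k)$ independently given $\omega_1=\omega$. Their products are independent unless the tuples share a coordinate. By (A.1), this happens with probability at most $k/D$. Each product has second moment at most $\nu^{-k}$. Hence
$$\operatorname{Var}\varphi'(\omega)\le k\nu^{-k}/D=kD^{-1/2}.$$

By Markov's inequality, some sample retains at most $3\nu M$ elements and satisfies $E_\omega|\varphi'-\varphi|\le3\sqrt k\,D^{-1/4}$. Truncating $\varphi'$ to $[-1,1]$ only reduces this error. The truncated function is determined by the retained elements and their signs. It therefore belongs to a fixed, nonrandom family $\mathcal D$ with
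$$|\mathcal D|\le\sum_{m\le3\nu M}\binom Mm2^m\le\nu^{-3\nu M}(1+2\nu)^M.$$
In particular, $\ln|\mathcal D|/N\le k\,b!\,(3\nu\ln(1/\nu)+2\nu)$, which tends to zero.

For a fixed $\psi\in\mathcal D$, group the terms of $E_\omega[f\psi]$ by the image of $\omega$. This writes it as an average of $N$ martingale differences bounded by one. The Azuma–Hoeffding exponential moment bound gives
$$E\max_{\psi\in\mathcal D}|E_\omega[f\psi]|\le\sqrt{2\ln(2|\mathcal D|)/N}.$$
Add the approximation error and recall that $N\ge D$. □

**A.3. Counting forbidden assignments.** Fix $\tau\in Y^S\setminus\mathcal M(S;T)$. For $\omega\in\Omega_i$ with image $C_t$, let $a_i(\omega)$ be the indicator that $z_t\ne*$ and $z_t\circ\omega=\tau|_{B_i}$. Put
$$\bar a_i(\omega)=E[a_i(\omega)\mid\mathcal F_{t-1}].$$
The records agree with a model of $T$, and $\mathcal M(T)$ is invariant. Thus $\Lambda(a_1,\dots,a_k)=0$. Replace $a_i$ by $\bar a_i$ one position at a time and apply Lemma 5 to the differences. This gives
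$$E\,\Lambda(\bar a_1,\dots,\bar a_k)\le k\,\delta(D).\tag{A.2}$$

Suppose that the sets $L_t$ attached to $gB_1,\dots,gB_k$ are all hard lists. Their pullbacks to $B_1,\dots,B_k$ are hard as well. Since $S$ is a witness, their product contains some $\tau\notin\mathcal M(S;T)$. For this $\tau$, we have $\prod_i\bar a_i(\omega_i)\ge\alpha^k$. Summing (A.2) over $\tau$ yields
$$P(\text{all }k\text{ sets are hard lists})\le\alpha^{-k}|Y|^{kb}k\,\delta(D).$$
Choose $D$ so that this is at most $1/2$. Each $gB_i$ is uniform among the $N$ blocks. By the union bound,
$$\frac12\le\frac kN\,E\,\big|\{t:L_t\text{ is not a hard list}\}\big|.\qquad\square$$

## APPENDIX B. PROOF OF SUFFICIENCY IN THEOREM 5

**B.1. Tools.** Identify a graph with its symmetric indicator function, which vanishes on the diagonal. For a graph $H$ on $C\subseteq[n]$, write $H^1=H$ and $H^0=\mathbf 1_{C\times C}-H$. For $f:[n]^2\to\mathbb R$, let
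$$\|f\|_\square=n^{-2}\max_{P,P'\subseteq[n]}\Big|\sum_{P\times P'}f\Big|.$$
A pair $(A,A')$ of vertex sets is $\kappa$*-uniform with density* $d$ if
$$\Big|\sum_{P\times P'}H-d|P||P'|\Big|\le\kappa|A||A'|\quad\text{for all }P\subseteq A,\ P'\subseteq A'.$$
In both definitions, sets can be replaced by weights in $[0,1]$. Subsets of relative size at least $\beta$ in a $\kappa$-uniform pair form a $(\kappa/\beta^2)$-uniform pair with the same $d$.

I use four known results.

- **(R1)** (Szemerédi 1978.) For any $\kappa$ and $m_0$, every large graph has a partition into $m$ almost equal parts, $m_0\le m\le K(\kappa,m_0)$, in which all but $\kappa m^2$ ordered pairs of distinct parts are $\kappa$-uniform with their edge densities.
- **(R2)** (Conlon and Fox 2012.) For any $\kappa$, there is $\beta_0>0$ such that every large graph has a set $A$, containing at least a fraction $\beta_0$ of its vertices, for which $(A,A)$ is $\kappa$-uniform.
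- **(R3)** (Frieze and Kannan 1999.) For any $\zeta$, every graph is within $\zeta$ in $\|\cdot\|_\square$ of its average over the products of parts of some partition into at most $K'(\zeta)$ parts.
- **(R4)** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2.) In $m$ binary predictions, exponential weighting of $J$ experts has expected loss at most that of the best expert plus $\sqrt{(m/2)\ln J}$.

**Lemma 6.** *For any $\varepsilon\in(0,1/2)$ and $\kappa>0$, there are $K$ and $\beta\in(0,1)$ such that every graph $H$ on a sufficiently large set $C$ satisfies one of the following.*

*(i) There is a symmetric $\varphi:C^2\to\{0,1\}$, constant on the products of parts of a partition into at most $K$ parts, such that $\sum|H-\varphi|\le2\varepsilon|C|^2$.*

*(ii) There are disjoint $A,A'\subseteq C$ of size at least $\beta|C|$ such that $(A,A)$, $(A',A')$, and $(A,A')$ are $\kappa$-uniform, the last with density in $[\varepsilon,1-\varepsilon]$.*

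*Proof.* Take $\beta_0$ from (R2). Apply (R1) with parameter $\min(\varepsilon/8,\kappa\beta_0^2)$ and at least $8/\varepsilon$ parts. If a uniform pair of distinct parts has density in $[\varepsilon,1-\varepsilon]$, apply (R2) inside each of the two parts. This gives (ii) with $\beta=\beta_0/(2K)$.

Otherwise, round all densities to $0$ or $1$. The uniform pairs of distinct parts contribute an error of at most $\varepsilon|C|^2$. The remaining pairs contribute at most $4(\varepsilon/8+\varepsilon/8)|C|^2$. This gives (i). □

The next lemma is an elementary case of the dense model principle of Green and Tao (2008). All asymptotics refer to $n\to\infty$.

**Lemma 7.** *Fix $p\in(0,1]$, and let $R$ be graphs on $[n]$ with $\|R-p\|_\square=o(1)$. For $C\subseteq[n]$ and a model $\theta$, put*
$$f^y(u,u')=p^{-1}R(u,u')\,\mathbf 1\{u,u'\in C,\ \theta(\{u,u'\})=y\}.$$
*There is a graph $H$ on $C$, determined by $f^0$ and $f^1$, with $\|f^y-H^y\|_\square=o(1)$ for $y=0,1$, uniformly in $C$ and $\theta$.*

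*Proof.* Fix $\zeta>0$. Applying (R3) to the graph $pf^1$ gives a partition of $C$ into boundedly many parts such that the average $\bar f$ of $f^1$ satisfies $\|f^1-\bar f\|_\square\le\zeta$. On each product $P\times P'$ of parts, the sum of $f^1$ is at most $|P||P'|+o(n^2)$. Hence $\|\bar f-\min(\bar f,1)\|_\square=o(1)$.

A random graph with edge probabilities $\min(\bar f,1)$ is within $o(1)$ of that function with high probability, by Hoeffding's inequality and a union bound over $4^n$ pairs of sets. Since $\zeta$ is arbitrary, a graph $H$ closest to $f^1$ is within $o(1)$ of it. Finally, $f^0+f^1$ is within $o(1)$ of $\mathbf 1_{C\times C}$. □

**B.2. The experiment.** Choose three graphs, of types $(r+1,0)$, $(0,r+1)$, and $(a,c)$, that are induced subgraphs of no model of $T$. Let each have at most $h$ vertices. Fix $\varepsilon\in(0,1/2)$, and let $\kappa=\varepsilon^{h^2}/(2h^2)$.

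For $j=r,r-1,\dots,1$, obtain $K_j$ and $\beta_j$ from Lemma 6 with parameters $\varepsilon$ and
$$\kappa_j=\kappa(\beta_{j+1}\cdots\beta_r)^2.$$
Put $\beta=\beta_1\cdots\beta_r$. Choose positive $p_1,\dots,p_r$ with sum at most one such that
$$p_1+\dots+p_{j-1}\le\varepsilon\beta^2p_j\quad\text{for all }j.\tag{B.1}$$
Fix edge-disjoint graphs $R_1,\dots,R_r$ on $[n]$ with $\|R_j-p_j\|_\square=o(1)$. A random coloring of the pairs shows that they exist. They are fixed in advance, so the design is deterministic.

The decision maker maintains disjoint classes of vertices, starting with the single class $[n]$. In round $j$, she selects a class $C$ and examines all edges of $R_j$ inside it. Every class will have at least $\beta n$ vertices. The batch has
$$m_j=p_j|C|^2/2+o(n^2)$$
instances. She predicts by (R4). The experts are all symmetric $\{0,1\}$-valued functions that are constant on the products of parts of some partition of $C$ into at most $K_j$ parts. There are at most $K_j^n2^{K_j^2}$ experts, so she loses at most $o(n^2)$ more than the best one.

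After the round, she forms $f_j^0$, $f_j^1$, and $H_j$ as in Lemma 7, and applies Lemma 6 to $H_j$.

*If (i) holds, she stops.* The number of mistakes of expert $\varphi$ on this batch is
$$\frac{p_j}2\sum\big[f_j^1(1-\varphi)+f_j^0\varphi\big]=\frac{p_j}2\sum|H_j-\varphi|+o(n^2)\le2\varepsilon m_j+o(n^2).$$
By (B.1), all earlier batches together have at most $\varepsilon m_j+o(n^2)$ instances. For large $n$, her average payoff is therefore at least $1-4\varepsilon$.

*Otherwise, she replaces $C$ by the sets $A$ and $A'$ from (ii).* In the first round, each new class receives color $1$ if its internal density is at least $1/2$, and color $0$ otherwise. Later classes inherit their colors.

If the first two colors agree, she selects classes arbitrarily. If they differ, she selects a class of color $0$ in the next $a-1$ rounds and a class of color $1$ in the remaining $c-1$ rounds.

**B.3. Case (i) must occur.** Suppose that it occurs in none of the $r$ rounds. There are then $r+1$ classes, whose colors match the type of one of the three forbidden graphs, say $F$. Assign each vertex $i$ of $F$ to a class $V_i$ so that, whenever $V_i=V_{i'}$ and $i\ne i'$, the value $F(i,i')$ is the color of that class.

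Let $j(i,i')$ be the round in which $V_i$ and $V_{i'}$ were separated, or $1$ if they coincide. By the choice of the $\kappa_j$, the pair $(V_i,V_{i'})$ is $\kappa$-uniform in $H_{j(i,i')}$. The density of the outcome $F(i,i')$ in this pair is at least $\varepsilon$.

Draw $u_i\in V_i$ uniformly and independently, and consider
$$I=E\prod_{i<i'}f_{j(i,i')}^{F(i,i')}(u_i,u_{i'}).$$
Replace the factors $f_j^y$ by $H_j^y$, one at a time. Once all variables except $u_i$ and $u_{i'}$ are fixed, the other factors form a product of a nonnegative function of $u_i$ and a nonnegative function of $u_{i'}$. These functions are bounded independently of $n$, and the classes have size at least $\beta n$. By Lemma 7, each replacement costs $o(1)$.

Next replace the factors $H_j^y$ by their densities. All factors now lie in $[0,1]$, so each replacement costs at most $\kappa$. Hence
$$I\ge\varepsilon^{h^2}-h^2\kappa-o(1)>0$$
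for large $n$, uniformly in $\theta$.

Some choice of the $u_i$ therefore makes every original factor positive. These vertices are distinct, because $f_j^y$ vanishes on the diagonal. They induce $F$ in $\theta$, a contradiction.

Thus the experiment guarantees $1-4\varepsilon$. Since $\varepsilon$ is arbitrary, $T$ is sufficient in $r$ rounds. □
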